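\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{\bf On the network structure that each spectral embedding detects in stochastic block model graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

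\begin{document}
\maketitle

\begin{abstract}
We consider weak two-sided community structure superimposed on a stochastic block model with finitely many blocks and positive block probabilities, at degree $d$ of order at least $\log n$. For adjacency spectral embedding, Laplacian spectral embedding, and every positive continuous degree normalization, we find the exact threshold at which an embedding of dimension $n^{o(1)}$ begins to correlate with the communities. When $d\gg\log n$, each normalization attains the information-theoretic threshold for exactly one shape of community structure, up to scale and signs. In the same regime, unless all expected degrees agree, the adjacency and Laplacian embeddings each detect communities that the other misses. With two background blocks, the adjacency embedding is the more sensitive in the block of higher degree and the Laplacian embedding in the other. When $d\asymp\log n$, the thresholds also depend on rare local configurations, which we identify. If the expected degrees are all asymptotic to $d$, the Laplacian embedding has the strictly lower threshold exactly when $d/\log n$ tends to a limit between $0.768\ldots$ and $2.588\ldots$.
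\end{abstract}

\section{Preface}

Adjacency spectral embedding (ASE) and Laplacian spectral embedding (LSE) can report different structure in the same graph. Cape, Tang, and Priebe (2019) related the choice between them to the structure of the network. Using Chernoff information, they gave evidence that LSE suits sparser graphs, while ASE suits denser graphs and core-periphery graphs. They also observed that the signal-to-noise ratio of community detection appears in their formulas, and suggested exploring the connection.

This paper compares embeddings by what they are able to detect. To each degree normalization we attach one number per block, and we prove that these numbers determine which weak communities the embedding finds and which it loses. We then identify the structure for which each embedding is optimal among all estimators.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:intro} gives the model and reviews earlier work.
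\item Section~\ref{sec:prelim} defines the embeddings and the equation that governs them.
\item Section~\ref{sec:perf} states the spectral edge and the detection threshold of each embedding.
\item Section~\ref{sec:structure} matches embeddings with structures and compares ASE with LSE.
\item Section~\ref{sec:disc} discusses the scope of the results.
\item Section~\ref{sec:supp} contains the proofs.
\end{itemize}

\section{Introduction}\label{sec:intro}

We work throughout with the following model.

\begin{definition}[Weakly split stochastic block model]\label{def:model}
Fix integers $K\ge1$ and $s\ge0$, a probability vector $\pi\in\R^K$ with positive entries, a symmetric $K\times K$ matrix $B$ with positive entries, and real symmetric $K\times K$ matrices $\Gamma^1,\dots,\Gamma^s$. Let $d:=n\rho_n$, where
\[
\rho_n\to\rho_\infty,\qquad \rho_\infty\max_{k,l}B_{kl}<1,\qquad d/\log n\to c\in(0,\infty].
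\]
Independently, each vertex $i\in[n]$ receives a block $\tau_i\sim\pi$ and uniform signs $\sigma_i^1,\dots,\sigma_i^s\in\{\pm1\}$. Given these labels, the entries $A_{ij}$, $i<j$, of the symmetric hollow adjacency matrix $A$ are independent Bernoulli variables with means
\[
\rho_n\Bigl(B_{\tau_i\tau_j}+d^{-1/2}\sum_{a=1}^s\Gamma^a_{\tau_i\tau_j}\sigma_i^a\sigma_j^a\Bigr).
\]
We call $(B,\pi)$ the \emph{background}, $\sigma^a$ a \emph{split}, and $\Gamma^a$ its \emph{shape}.\hfill$\blacktriangle$
\end{definition}

This is a stochastic block model (SBM) with $K2^s$ blocks. The background carries the strong structure, such as a core and a periphery. The splits are communities at the scale where detection first becomes possible. A split may live within one block or extend over all of them. The case $K=s=1$ is the homogeneous balanced two-block SBM. If also $B=1$, then $(\Gamma^1)^2$ is its usual signal-to-noise ratio.

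Comparisons of ASE and LSE for well separated blocks are due to Sarkar and Bickel (2015), Tang and Priebe (2018), and Cape, Tang, and Priebe (2019). Park and Hao (2026) extend them to powers of the degree. Priebe et al.\ (2019) found in connectome data that the two embeddings recover different partitions, and called this the two-truths phenomenon.

Near the detection threshold, eigenvectors undergo the transition of Baik, Ben Arous, and P\'ech\'e (2005); for graphs see Nadakuditi and Newman (2012). The closest precedent for this paper is Ali and Couillet (2018). They locate the transition for degree-power normalizations of the modularity matrix in dense degree-corrected models, whose background has rank one. For spiked Wigner matrices with a known variance profile, the information-theoretic threshold and a spectral method attaining it are given by Guionnet et al.\ (2022), Pak, Ko, and Krzakala (2023), and Mergny, Ko, and Krzakala (2024).

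Sparse graphs also have localized eigenvectors. Kawamoto and Kabashima (2015) studied their effect on Laplacian clustering by methods of statistical physics. Alt, Ducatez, and Knowles (2021) and Tikhomirov and Youssef (2021) found the extreme adjacency eigenvalues of Erd\H{o}s--R\'enyi graphs at $d\asymp\log n$. For the normalized Laplacian of the giant component, Hoffman, Kahle, and Paquette (2021) proved that the nontrivial eigenvalues deviate by $O(d^{-1/2})$ when $c>1/2$, and speculated that the constant is $2$ near the connectivity threshold.

We treat backgrounds of any rank, splits of any shape, and general normalizations, from dense graphs down to any positive multiple of $\log n$. This generality allows the question of which embedding is better to be replaced by the question of what each embedding is best for. Theorems~\ref{thm:opt} and~\ref{thm:truths} answer the latter. They rest on the exact thresholds of Theorem~\ref{thm:detect}.

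\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\sr(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $|x|:=\sum_l x_l$ for $x\in[0,\infty)^K$. Operations and inequalities on vectors are entrywise. A vector placed to the left of a matrix, as in $g^2S$, stands for the corresponding diagonal matrix. An event holds w.h.p.\ if its probability tends to one. Set $\Pi:=\diag(\pi)$ and
\[
\Sigma_{kl}:=B_{kl}(1-\rho_\infty B_{kl}),\qquad S:=\Sigma\Pi,\qquad \delta:=B\pi,\qquad \delta_0:=\min_k\delta_k .
\]
A vertex of block $k$ has expected degree $(\delta_k+o(1))d$. If $c<\infty$, then $\rho_\infty=0$ and $S=B\Pi$.

\subsection{Degree-normalized spectral embeddings}

\begin{definition}[Normalizations]\label{def:norm}
A \emph{normalization} is either a continuous function $f:[0,\infty)\to(0,\infty)$ or the \emph{Laplacian normalization} $f(x)=x$. With $D_i$ the degree of vertex $i$, let
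\[
V:=\diag\bigl(f(D_i/d)\bigr),\qquad M_f:=d^{-1/2}\,V^{-1/2}AV^{-1/2},\qquad v_k:=f(\delta_k).
\]
For the Laplacian normalization, we set the entries of $V^{-1/2}$ to zero outside the largest connected component. Let $U_{f,m}\in\R^{n\times m}$ contain orthonormal eigenvectors for the $m$ eigenvalues of $M_f$ that are largest in modulus.\hfill$\blacktriangle$
\end{definition}

Up to scaling of the columns, $U_{f,m}$ is the $m$-dimensional ASE when $f=1$ and the LSE when $f(x)=x$. We mark these two cases by $\rA$ and $\rL$. The choice $f(x)=x+\lambda$ gives a regularized Laplacian.

The bulk of the spectrum is described by a quadratic vector equation; see Ajanki, Erd\H{o}s, and Kr\"uger (2019), and Lehner (1999) for the variational formula. Define
\begin{equation}\label{eq:qve}
z_0:=\min_{h\in(0,\infty)^K}\ \max_k\ \frac{1/h_k+(Sh)_k}{v_k},\qquad\text{and consider}\qquad \frac1g+Sg=zv .
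\end{equation}

\begin{lemma}\label{lem:qve}
For $z\ge z_0$, the equation in \eqref{eq:qve} has a smallest positive solution $g(z)$, and the following hold.
\begin{enumerate}[(i)]
\item There are symmetric probability measures $\mu_k$ with $v_kg_k(z)=\int(z-t)^{-1}\mu_k(dt)$, and $z_0$ is the largest point of their supports. In particular, each $g_k$ is continuous and strictly decreasing.
\item $\sr(g(z)^2S)<1$ for $z>z_0$, and $\sr(g(z_0)^2S)=1$.
\item If $h>0$ satisfies $1/h+Sh=zv$ and $\sr(h^2S)=1$, then $z=z_0$ and $h=g(z_0)$.
\end{enumerate}
\end{lemma}

\section{Spectral embedding performance}\label{sec:perf}

When $c<\infty$, some vertices have atypical neighborhoods and can create eigenvalues beyond $z_0$. The chance that a vertex has about $x_ld$ neighbors in each block $l$ is governed by
\[
I(x):=\min_k I_k(x),\qquad I_k(x):=\sum_l\Bigl(x_l\log\frac{x_l}{S_{kl}}-x_l+S_{kl}\Bigr),\qquad x\in[0,\infty)^K .
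\]
Note that $I(0)=\delta_0$.

\begin{definition}[Edge and sensitivity]\label{def:edge}
If $c=\infty$, put $z_f:=z_0$. If $c<\infty$, let $z_f$ be the infimum of those $z>z_0$ for which
\begin{equation}\label{eq:H}
zf(|x|)>\langle x,g(z)\rangle\quad\text{for all }x\ne0\text{ with }cI(x)\le1,
\end{equation}
and, for the Laplacian normalization only, also
\begin{equation}\label{eq:P}
z|x|>\langle x,g(z)\rangle+1/z\quad\text{for all }x\text{ with }c\,(I(x)+\delta_0)\le1 .
\end{equation}
The \emph{sensitivity} of $f$ is the vector $g^f:=g(z_f)$, with $g^f:=0$ if $z_f=\infty$. For a shape $\Gamma$, put
\[
\kappa_f(\Gamma):=\sr(g^f\,\Gamma\Pi).\tag*{$\blacktriangle$}
\]
\end{definition}

Condition \eqref{eq:H} concerns a single vertex, and \eqref{eq:P} concerns a vertex with a pendant neighbor. Both persist as $z$ increases. By compactness, $z_f=\infty$ only for LSE with $c\delta_0\le1/2$, in which case $x=0$ violates \eqref{eq:P}.

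\begin{theorem}[Spectral edge]\label{thm:edge}
In the model of Definition~\ref{def:model}, let $f$ be a normalization and let $K(s+1)<m\le n^{o(1)}$. Then the $m$-th largest modulus of an eigenvalue of $M_f$ converges in probability to $z_f$.
\end{theorem}

Let $Y_a\in\R^{n\times K}$ have entries $n^{-1/2}\sigma_i^a1\{\tau_i=k\}$. The \emph{overlap} of a matrix $U$ having orthonormal columns with the split $\sigma^a$ is
\[
\ov_a(U):=\|U^\top Y_a\|_F^2\in[0,1].
\]

\begin{theorem}[Detection threshold]\label{thm:detect}
In the model of Definition~\ref{def:model}, let $f$ be a normalization and let $a\in[s]$.
\begin{enumerate}[(i)]
\item If $\kappa_f(\Gamma^a)>1$, then $f$ \emph{detects} $\sigma^a$: there is a constant $b>0$ such that w.h.p.\ $\ov_a(U_{f,m})\ge b$ for all $m\ge K(s+1)$.
\item If $\kappa_f(\Gamma^a)<1$, then $f$ \emph{misses} $\sigma^a$: $\ov_a(U_{f,m})\to0$ in probability whenever $m\le n^{o(1)}$.
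\end{enumerate}
\end{theorem}

Since $\kappa_f$ is homogeneous of degree one, the ratio
\[
\rho^\dagger(\Gamma):=\kappa_\rA(\Gamma)/\kappa_\rL(\Gamma)
\]
does not depend on the strength of the split. It is the counterpart of the Chernoff ratio $\rho^\star$ of Cape, Tang, and Priebe (2019). If $\rho^\dagger(\Gamma)>1$, then for an interval of strengths ASE detects the split and LSE misses it. If $\rho^\dagger(\Gamma)<1$, the roles are reversed.

\section{Elucidating network structure}\label{sec:structure}

All statements in this section refer to the model of Definition~\ref{def:model}.

\subsection{The structure matched to an embedding}

Let $\kappa_\opt(\Gamma)^2$ be the spectral radius of the matrix $(\Gamma_{kl}^2\pi_l/\Sigma_{kl})_{k,l}$. Call $f$ \emph{optimal} for $\Gamma\neq0$ if $\kappa_f(\Gamma)=\kappa_\opt(\Gamma)$. Part (i) below justifies the term. It is the analogue for graphs of a known bound for Gaussian models.

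\begin{theorem}\label{thm:opt}
\leavevmode
\begin{enumerate}[(i)]
\item If $\kappa_\opt(\Gamma^a)<1$, then $\ov_a(U)\to0$ in probability for every $U$ with $o(n)$ orthonormal columns computed from $A$ and $\tau$.
\item Always $\kappa_f(\Gamma)\le\kappa_\opt(\Gamma)$. A normalization $f$ is optimal for $\Gamma\ne0$ if and only if $z_f=z_0$ and
\begin{equation}\label{eq:match}
\Gamma_{kl}=t\,\epsilon_k\epsilon_l\,\Sigma_{kl}\sqrt{g^f_kg^f_l}\qquad\text{for some }t\in\R,\ \epsilon\in\{\pm1\}^K .
\end{equation}
Thus, when $c=\infty$, every normalization is optimal for exactly one shape, up to scale and signs.
\item Let $c=\infty$ and let the $\delta_k$ be distinct. Some normalization is optimal for $\Gamma$ if and only if $(\Gamma_{kl}/\Sigma_{kl})$ has rank one and no zero entry. In that case, take $h_k\propto|\Gamma_{kk}|/\Sigma_{kk}$ with $\sr(h^2S)=1$. The optimal normalizations are exactly those with $f(\delta_k)\propto 1/h_k+(Sh)_k$.
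\item Let $\rho_\infty=0$ and $\Gamma=B$. For every background and every $c\in(0,\infty]$, the normalization $f(x)=x+\sr(B\Pi)$ is optimal. Neither ASE nor LSE is optimal unless all $\delta_k$ are equal.
\end{enumerate}
\end{theorem}

The signs $\epsilon_k$ only rename the two sides of the split within block $k$. A negative $t$ gives the disassortative version of the split.

\begin{remark}[Rank one backgrounds]
Let $\rho_\infty=0$, $c=\infty$, and $B_{kl}=b_kb_l$. Lemma~\ref{lem:qve}(iii) gives $g^\rL_k=1/b_k$. So LSE is optimal for $\Gamma_{kl}=\sqrt{B_{kl}}$, the shape in which every pair of vertices has the same signal-to-noise ratio. For the degree-corrected shape $\Gamma=B$, one has $\kappa_\rL^2/\kappa_\opt^2=(\sum_k\pi_kb_k)^2/\sum_k\pi_kb_k^2$.
\end{remark}

\begin{remark}[The Bethe Hessian]
The regularization in (iv) corresponds to the Bethe Hessian proposed by Saade, Krzakala, and Zdeborov\'a (2014). Dall'Amico, Couillet, and Tremblay (2020) advocated it for degree-corrected models. Dong and McKenzie (2026) prove weak recovery by the Bethe Hessian at bounded, equal expected degrees. Part (iv) allows unequal degrees and any background, but requires $d$ of order at least $\log n$.
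\end{remark}

\subsection{Two truths}

\begin{theorem}\label{thm:truths}
\leavevmode
\begin{enumerate}[(i)]
\item If $z_\rL<\infty$, then the largest and smallest values of $\rho^\dagger(\Gamma)$ over $\Gamma\ne0$ are the largest and smallest of the ratios $g_k^\rA/g_k^\rL$. They are attained by splits within a single block.
\item Let $c=\infty$, and let $f,f'$ be normalizations. If the vectors $(f(\delta_k))_k$ and $(f'(\delta_k))_k$ are proportional, then $g^f=g^{f'}$. Otherwise there are shapes $\Gamma^1,\Gamma^2$ such that, in one and the same graph, $f$ detects $\sigma^1$ and misses $\sigma^2$, while $f'$ detects $\sigma^2$ and misses $\sigma^1$. This applies to ASE and LSE whenever the $\delta_k$ are not all equal.
\item Let $c=\infty$, $K=2$, and $\delta_1>\delta_2$. Then $g_1^\rA>g_1^\rL$ and $g_2^\rA<g_2^\rL$.
\end{enumerate}
\end{theorem}

Thus, when $d\gg\log n$, a normalization can gain sensitivity in one block only by losing it in another. For a core and a periphery, ASE is better at finding communities inside the core, and LSE is better at finding communities inside the periphery. This holds for all block sizes and for both dense and sparse graphs in this regime.

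\subsection{Core-periphery structure and density}

We next take $\Gamma=B$, so that the split changes all edge probabilities by the same relative amount.

\begin{proposition}[Pronounced core]\label{prop:core}
Let $c=\infty$ and $B=\bigl[\begin{smallmatrix}1&b\\b&b\end{smallmatrix}\bigr]$, with $\pi$ and $\rho_\infty<1$ fixed. As $b\to0$,
\[
\kappa_\rA(B)/\kappa_\opt(B)\to1,\qquad \kappa_\rL(B)/\kappa_\opt(B)=O(\sqrt b).
\]
\end{proposition}

\begin{proposition}[Near the Erd\H{o}s--R\'enyi model]\label{prop:ER}
Let $c=\infty$ and $B=\mathbf1\mathbf1^\top+\varepsilon E$, where $E$ is a fixed symmetric matrix with $\pi^\top E\pi=0$. Put $u:=E\pi$ and $p:=\rho_\infty<1$. As $\varepsilon\to0$,
\[
\log\rho^\dagger(B)=
\begin{cases}
\dfrac{6p}{1-p}\,\varepsilon^2\sum_k\pi_ku_k^2+O(\varepsilon^3),&p>0,\\[2ex]
-2\,\varepsilon^3\sum_k\pi_ku_k^3+O(\varepsilon^4),&p=0.
\end{cases}
\]
\end{proposition}

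So slight degree heterogeneity favors ASE in dense graphs. In sparse graphs, the skewness of the expected degrees decides. With two blocks, LSE is then favored when the block of higher degree is the smaller one. Cape, Tang, and Priebe (2019) saw a similar pattern in their plots of $\rho^\star$ for rank one models.

\subsection{Equal expected degrees}

When all $\delta_k$ agree and $c=\infty$, ASE and LSE have the same thresholds. At logarithmic degree, one can dominate the other for all shapes at once. Let $J(\alpha):=\alpha\log\alpha-\alpha+1$, let $\alpha_\times\approx3.005$ be the root in $(1,\infty)$ of $J(\alpha)=1+J(1/\alpha)$, and put
\[
c_\times:=\frac1{J(\alpha_\times)}\approx0.769,\qquad c_\rL:=\frac2{3-\log2}\approx0.867,\qquad c_\rA:=\frac1{2\log2-1}\approx2.589 .
\]

\begin{corollary}\label{cor:regular}
Let $c<\infty$ and $\delta=\mathbf1$. Define $\alpha_+>1$ by $cJ(\alpha_+)=1$. For $1/2<c<c_\rL$, define $\alpha_-\in(0,1/2)$ by $c(1+J(\alpha_-))=1$. Then, for every $k$,
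\[
(g_k^\rA)^{-2}=\max(1,\alpha_+-1),\qquad
(g_k^\rL)^{-2}=\begin{cases}1,&c\ge c_\rL,\\ 1/\alpha_--1,&1/2<c<c_\rL,\\ \infty,&c\le1/2.\end{cases}
\]
For every $\Gamma\neq0$, the comparison is therefore as follows.
\begin{center}
\begin{tabular}{ll}
\hline
$c<c_\times$ & $\rho^\dagger>1$; ASE has the lower threshold\\
$c_\times<c<c_\rA$ & $\rho^\dagger<1$; LSE has the lower threshold\\
$c=c_\times$ or $c\ge c_\rA$ & $\rho^\dagger=1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}[Erd\H{o}s--R\'enyi graphs]
Take $K=1$, $B=1$, and $s=0$. The value of $z_\rA$ is that of Alt, Ducatez, and Knowles (2021) and Tikhomirov and Youssef (2021). For the normalized adjacency matrix of the giant component, Theorem~\ref{thm:edge} shows that the largest nontrivial eigenvalue modulus is $(2+o(1))/\sqrt d$ when $c\ge c_\rL$, as Hoffman, Kahle, and Paquette (2021) speculated. When $1/2<c<c_\rL$, the constant $2$ is replaced by $(\alpha_-(1-\alpha_-))^{-1/2}$.
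\end{remark}

\section{Discussion and Conclusions}\label{sec:disc}

The sensitivity $g^f$ records how a normalization distributes its ability to detect communities over the blocks of a network. For $d\gg\log n$, it always satisfies $\sr((g^f)^2S)=1$. This constraint is why no normalization dominates another, and why each is optimal for one shape. At $d\asymp\log n$, localized eigenvectors can push the spectral radius below one, and domination becomes possible. The results give exact versions of the preferences suggested by Chernoff information. They also mark a limit, since LSE misses every weak split once $c\delta_0\le1/2$.

Our criterion concerns contrasts of relative size $d^{-1/2}$, whereas $\rho^\star$ concerns fixed contrasts, so the two ratios need not agree. To miss a split means to be asymptotically orthogonal to it. This does not exclude information in nonlinear transformations of very small eigenvector entries, or in embeddings of polynomial dimension. We have not treated the boundary case $\kappa_f=1$, backgrounds with zero entries, or degrees $d=o(\log n)$.

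\section{Supplementary material}\label{sec:supp}

The \emph{type} of vertex $i$ is $(\tau_i,\sigma_i^1,\dots,\sigma_i^s)$. We condition on the types and assume that their frequencies are within $n^{-1/4}$ of their expectations, which holds w.h.p. The constant $C$ may change between occurrences. Put
\[
H:=d^{-1/2}(A-\Ex A),\quad V_0:=\diag(v_{\tau_i}),\quad N:=V^{-1/2}HV^{-1/2},\quad N_0:=V_0^{-1/2}HV_0^{-1/2}.
\]
Then $|H_{ij}|\le d^{-1/2}$ and $\Ex H_{ij}^2=(\Sigma_{\tau_i\tau_j}+o(1))/n$ for $i\ne j$. By Bernstein's inequality, w.h.p.\ all degrees are at most $Cd$. If $c=\infty$, it also gives, for fixed $h$ and uniformly in $i$,
\begin{equation}\label{eq:conc}
D_i/d=\delta_{\tau_i}+o(1),\qquad \sum_jH_{ij}^2h_{\tau_j}=(Sh)_{\tau_i}+o(1).
\end{equation}

\subsection{Moments and the vector equation}

Let $\omega_k(j):=0$ for odd $j$. For even $j$, let $\omega_k(j)$ be a sum over rooted plane trees with $j/2$ edges and over labelings of their vertices by $[K]$ with root label $k$. The summand is the product, over edges with parent label $l$ and child label $l'$, of $S_{ll'}/(v_lv_{l'})$.

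\begin{lemma}\label{lem:mom}
Let $\varphi,\psi$ be functions of the type, regarded as vectors in $\R^n$. For fixed $j$, in probability,
\[
n^{-1}\varphi^\top N_0^j\psi\to\Ex[\varphi\psi\,\omega_\tau(j)],\qquad n^{-1}\tr N_0^j\to\sum_k\pi_k\omega_k(j),
\]
where the expectation is over the type of one vertex.
\end{lemma}

\emph{Proof:} Expand in walks of length $j$. Only walks using every edge at least twice contribute to the mean. Those with $p$ vertices and $q$ edges contribute $O(n^{p-1-q}d^{\,q-j/2})$. This vanishes unless $q=p-1=j/2$, in which case the walk is the closed contour of a plane tree. These walks give the stated limits. The variance involves pairs of walks that share an edge and together use every edge at least twice. Their union is connected, so they contribute $O(n^{p-2-q})=O(1/n)$. $\square$

\emph{Proof of Lemma~\ref{lem:qve}:} By Lemma~\ref{lem:mom} and the bound $\omega_k(j)\le C^j$, the $\omega_k(j)$ are the moments of a symmetric, compactly supported probability measure $\mu_k$. For $z>0$, put $g_k(z):=v_k^{-1}\sum_j\omega_k(j)z^{-j-1}$. Decompose each tree at its root and truncate by height. This shows that $g(z)$ is the increasing limit of the iterates of $h\mapsto1/(zv-Sh)$ started from $0$, where the value is infinite if the denominator is not positive. Hence $g(z)$ is finite exactly when some $h>0$ satisfies $1/h+Sh\le zv$, that is, when $z\ge z_0$. It then solves \eqref{eq:qve} and lies below every such $h$. This proves (i).

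For $z>z_0$, the positive vector $y=-g'(z)$ satisfies $y-g^2Sy=g^2v>0$, so $\sr(g^2S)<1$. Suppose this also held at $z_0$. Then $h\mapsto1/h+Sh$ would have an invertible derivative at $g(z_0)$, and \eqref{eq:qve} would be solvable for some $z<z_0$, which is impossible. This proves (ii).

In (iii), we have $z\ge z_0$ and $y:=h-g(z)\ge0$. Subtracting the two equations gives $y=hg(z)Sy$. If $y\ne0$, then $\sr(hg(z)S)<\sr(h^2S)=1$ by the Perron--Frobenius theorem, a contradiction. So $h=g(z)$, and $z=z_0$ by (ii). $\square$

\subsection{A quadratic form bound}

The next lemma adapts the method of Benaych-Georges, Bordenave, and Knowles (2020). Their bound involves the largest row sum of the variances, whereas we need the Perron root.

\begin{lemma}\label{lem:IB}
If $h>0$ and $\sr(h^2S)<1$, then w.h.p.
\[
\pm H\preceq\diag\Bigl(1/h_{\tau_i}+\sum_jH_{ij}^2h_{\tau_j}+o(1)\Bigr).
\]
In particular, $\|H\|\le C$ w.h.p.
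\end{lemma}

\emph{Proof:} Let $W_{ij}:=\sqrt{h_{\tau_i}h_{\tau_j}}\,H_{ij}$, and let $\mathcal B_{(i,j),(k,l)}:=W_{kl}1\{j=k,\,l\neq i\}$ be its nonbacktracking matrix. We first show that $\sr(\mathcal B)<1$ w.h.p. By the Perron--Frobenius theorem, there are $r<1$ and $u\in(0,1]^K$ with $\sum_j\Ex W_{ij}^2\,u_{\tau_j}\le ru_{\tau_i}$ for all $i$ and all large $n$.

Take $\ell:=\lceil(\log n)^{5/4}\rceil$. Then $\Ex\|\mathcal B^\ell\|_F^2$ is at most $n$ times the sum of $|\Ex\prod W|$ over pairs of nonbacktracking walks of length $\ell$ with a common start and a common end. Only pairs that use every edge at least twice contribute. Let the union of the two walks have $q\le\ell$ edges and cycle rank $\gamma$. Only the start and the end can have degree one.

Fix the pattern of the pair, meaning its class under relabeling of vertices. A spanning tree of the union has $q-\gamma$ edges and at most $2\gamma+2$ leaves. Each of the other $\gamma$ edges has variance at most $C/n$. Sum over the labels of the tree from the leaves to the root, using $1\le Cu_k$ at leaves and $u_k^2\le u_k$ at branchings. The pattern then contributes at most
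\[
n\,C^{\gamma+1}n^{-\gamma}\,r^{q}\,(C/\sqrt d)^{2\ell-2q}.
\]

To count patterns, call the start, the end, and the vertices of degree at least three \emph{special}. There are at most $2\gamma+2$ of them, and they divide the union into $k\le3\gamma+1$ paths. The walks traverse whole paths, each at least twice, so there are at most $2k+2\ell-2q$ traversals in total. A pattern is determined by the multigraph of paths, their lengths, and the two sequences of oriented traversals. So there are at most $(C\ell)^{C(\gamma+1)}(6\gamma+2)^{2\ell-2q}$ patterns, and
\[
\Ex\|\mathcal B^\ell\|_F^2\le n^2\sum_{0\le\gamma,q\le\ell}(C\ell)^{C(\gamma+1)}n^{-\gamma}r^q\bigl(C(\gamma+1)/\sqrt d\bigr)^{2\ell-2q}.
\]
A term with $C(\gamma+1)\le\sqrt{rd}$ is at most $(C\ell)^Cr^\ell$. Any other term has $\gamma\ge C^{-1}\sqrt{\log n}$, and is at most $\exp(C\ell\log\ell-C^{-1}(\log n)^{3/2})$. The right side therefore tends to zero, and $\sr(\mathcal B)<1$ w.h.p.

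We now use the weighted Ihara--Bass formula (Benaych-Georges, Bordenave, and Knowles, 2020, Lemma~4.1). It states that a number $\lambda$ with $\lambda^2\ne W_{ij}^2$ for all $i,j$ is an eigenvalue of $\mathcal B$ if and only if
\[
\diag\Bigl(1+\sum_j\frac{W_{ij}^2}{\lambda^2-W_{ij}^2}\Bigr)-\Bigl(\frac{\lambda W_{ij}}{\lambda^2-W_{ij}^2}\Bigr)_{i,j}
\]
is singular. This symmetric matrix is thus nonsingular for real $|\lambda|\ge1$, and it tends to the identity as $\lambda\to\pm\infty$. So it is positive definite at $\lambda=\pm1$. Since $\max|W_{ij}|\le C/\sqrt d$ and $\max_i\sum_jW_{ij}^2\le C$, it is there within $O(d^{-1/2})$ of $\diag(1+\sum_jW_{ij}^2)\mp W$ in norm. Conjugating by $\diag(h_{\tau_i}^{-1/2})$ gives the claim. $\square$

\subsection{Local structure at logarithmic degree}

Let $c<\infty$. The \emph{profile} $x_i\in\R^K$ of vertex $i$ lists its numbers of neighbors in the blocks, divided by $d$. Given $\varepsilon>0$, call $i$ \emph{typical} if $x_i$ is within $\varepsilon$ of row $\tau_i$ of $S$ in $\ell_1$ distance. We write $o_\varepsilon(1)$ for quantities that tend to zero with $\varepsilon$, uniformly in large $n$.

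\begin{lemma}\label{lem:geo}
Fix $\varepsilon,\eta>0$ and an integer $R\ge1$. There are constants $\beta,C_1>0$ such that the following hold w.h.p.
\begin{enumerate}[(a)]
\item At most $n^{1-\beta}$ vertices are atypical, and $cI(x_i)\le1+\eta$ for all $i$.
\item Every ball of radius $10R$ contains at most one cycle and at most $C_1$ atypical vertices.
\item $c(I(x_i)+I(x_j))\le1+\eta$ whenever $i\ne j$ are at distance at most two.
\item Every vertex of degree above $C_1$ is in the largest component. This also holds if $c=\infty$.
\end{enumerate}
Moreover, fix $x$ with $cI(x)<1$. Then for some $\beta'>0$, w.h.p.\ at least $n^{\beta'}$ vertices have profile within $\eta$ of $x$. If $c(I(x)+\delta_0)<1$, these vertices can also be required to have a neighbor of degree one.
\end{lemma}

\emph{Proof:} Poisson approximation and Stirling's formula show that a vertex of block $k$ has a given profile $x\in d^{-1}\mathbb Z_{\ge0}^K$ with probability $n^{-cI_k(x)+o(1)}$, uniformly for bounded $x$. This is unchanged if a fixed set of $o(n)$ potential neighbors is ignored. There are only $n^{o(1)}$ profiles with degree at most $Cd$. Part (a) follows by Markov's inequality.

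The expected number of subtrees of any bounded size is $n^{1+o(1)}$. Given such a subtree, the edges leaving it are independent, and they determine the profiles of its vertices up to $O(1/d)$. A union bound gives (c), and also the second claim of (b) once $C_1$ is large. The expected number of connected subgraphs of bounded size with more edges than vertices is $n^{-1+o(1)}$, which gives the first claim of (b). For (d), counting spanning trees shows that the expected number of components of size $t\le n/2$ is at most $n(Cd\,e^{-d/C})^t$. Sum this over $t>C_1$.

For the last claims, choose $k,k_0$ with $I_k(x)=I(x)$ and $\delta_{k_0}=\delta_0$. Take disjoint sets $X_1,X_2$ of size $\lfloor n/d^2\rfloor$ in blocks $k$ and $k_0$, and expose the graph on $X_1\cup X_2$. The number of edges between the two sets is concentrated at order $n/d^3$, while the expected number of paths of length two is $O(n/d^4)$. So w.h.p.\ this graph has $n^{1-o(1)}$ isolated vertices in $X_1$, and $n^{1-o(1)}$ isolated edges from $X_1$ to $X_2$. Now expose the edges leaving $X_1\cup X_2$. Independently, each isolated vertex has profile near $x$ with probability at least $n^{-cI(x)-o(1)}$. Independently, each isolated edge has its first end of profile near $x$ and its second end of degree one with probability at least $n^{-c(I(x)+\delta_0)-o(1)}$. Binomial concentration finishes the proof. $\square$

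We repeatedly use the following Frobenius norm bound. If $X\subset[n]$ has at most $n^{1-\beta+o(1)}$ elements, then
\begin{equation}\label{eq:mean}
\text{the columns of }\Ex A\text{ indexed by }X\text{ form a matrix of norm at most }n^{-\beta/2+o(1)}.
\end{equation}

Fix $\lambda\in(0,\delta_0/2)$. For the Laplacian normalization, let $\cL:=\{i:|x_i|\le\lambda\}$ be the set of \emph{light} vertices. For other normalizations, let $\cL:=\emptyset$. Let $\cM$ consist of the vertices outside $\cL$ that are atypical or adjacent to $\cL$, and let $\cT$ consist of all remaining vertices outside $\cL$. The radial test vectors in the next proof follow the idea of Alt, Ducatez, and Knowles (2021).

\begin{lemma}\label{lem:schur}
Fix $z>z_0$ and $\eta>0$. Put $g:=g(z)$, and let $F$ be the restriction of $zV\mp H$ to $\cM\cup\cT$. If $\varepsilon$ is small enough, then w.h.p.\ $F_{\cT\cT}$ is positive definite with bounded inverse, and
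\[
\bigl\|F_{\cM\cM}-F_{\cM\cT}F_{\cT\cT}^{-1}F_{\cT\cM}-\diag\bigl(zf(|x_i|)-\langle x_i,g\rangle\bigr)_{i\in\cM}\bigr\|\le\eta .
\]
\end{lemma}

\emph{Proof:} Fix $z'\in(z_0,z)$ and apply Lemma~\ref{lem:IB} with $h=g(z')$. Since $\sum_jH_{ij}^2h_{\tau_j}=\langle x_i,h\rangle+o(1)$, we obtain $F_{\cT\cT}\succeq(z-z')\min_kv_k-o_\varepsilon(1)$. So $\|F_{\cT\cT}^{-1}\|$ is bounded independently of small $\varepsilon$. From here on we treat $zV-H$. For $zV+H$, multiply the test vectors below by $(-1)^{t-1}$ at depth $t$.

\emph{Good branches.} Let $G'$ be the graph with $\cL$ deleted, and consider a ball of radius $2R+2$ in $G'$. Light vertices are atypical, so by Lemma~\ref{lem:geo}(b) at most $C_1$ of them are adjacent to the ball. Each has at most two neighbors in the ball, since three would create two cycles. Hence the ball contains at most $3C_1$ vertices of $\cM$.

For $i\in\cM$, call a neighbor $j$ in $G'$ \emph{good} if the ball of radius $2R+1$ about $j$ in $G'-i$ induces a tree, avoids $\cM$, and contains no other neighbor of $i$. Consider the components left when $i$ is deleted from its own ball of radius $2R+2$. At most one of them contains a cycle or is attached to $i$ twice, and at most $3C_1$ meet $\cM$. So all but a bounded number of neighbors of $i$ are good.

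Let $b_i\in\R^\cT$ equal $d^{-1/2}$ at the good neighbors of $i$ and zero elsewhere. Let $\mathbf b$ be the matrix with columns $b_i$. The other edges of $G'$ that meet $\cM$ form a graph of bounded degree. Together with \eqref{eq:mean}, this gives
\begin{equation}\label{eq:prune}
\|H_{\cM\cM}\|=o(1),\qquad\|H_{\cT\cM}-\mathbf b\|=o(1).
\end{equation}

\emph{Test vectors.} Suppose $w$ is reached from $i$ by a path $i,w_1,\dots,w_t=w$, where $w_1$ is good and $1\le t\le R$. Put
\[
\phi_i(w):=d^{-t/2}\prod_{u=1}^tg_{\tau_{w_u}},
\]
and let $\phi_i$ vanish elsewhere. By the definition of goodness, all good branches, of the same or different $i$, are disjoint down to depth $R+1$. Their vertices are typical and have no light neighbors. Since $\sr(Sg^2)<1$, weighting by a Perron vector shows that the squared norm of $\phi_i$ at depth $t$ is at most $Cr^t$. Here $C$ and $r<1$ do not depend on $R$ or on small $\varepsilon$.

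Let $w$ be in block $k$, at depth $1<t<R$. The value of $(zV-A/\sqrt d)\phi_i$ at $w$ is
\[
\phi_i(w)\bigl(zf(|x_w|)-1/g_k-\langle x_w,g\rangle+O(1/d)\bigr)=o_\varepsilon(1)\,\phi_i(w),
\]
by \eqref{eq:qve}. At depth one, the parent term is absent, and the value is $d^{-1/2}+o_\varepsilon(1)\phi_i(w)$. The values at depths $R$ and $R+1$ have norm $O(r^{R/2})$. Let $\Phi$ have columns $\phi_i$. Disjointness and \eqref{eq:mean} give
\[
\|F_{\cT\cT}\Phi-\mathbf b\|\le o_\varepsilon(1)+Cr^{R/2}+o(1).
\]
Up to an error of the same order, $\mathbf b^\top F_{\cT\cT}^{-1}\mathbf b$ therefore equals $\mathbf b^\top\Phi=\diag(\langle x_i,g\rangle+O(1/d))$. Choose $R$ large and $\varepsilon$ small, and apply \eqref{eq:prune}. $\square$

\subsection{Proof of Theorem~\ref{thm:edge}}

Let $Z$ have entries $n^{-1/2}1\{\tau_i=k\}$, and put $Q:=V^{-1/2}Z$. Up to a diagonal matrix of norm $o(1)$, which we ignore,
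\begin{equation}\label{eq:decomp}
M_f=M'+\sqrt d\,QBQ^\top,\qquad M':=N+\sum_aV^{-1/2}Y_a\Gamma^aY_a^\top V^{-1/2}.
\end{equation}
Thus $M_f-N$ has rank at most $K(s+1)$. By Weyl's inequalities, it suffices to prove two statements. For $z>z_f$, w.h.p.\ $\|N\|\le z+o(1)$. For $z<z_f$, w.h.p.\ $N$ has at least $n^{\beta'}$ eigenvalues above $z$, for some $\beta'>0$.

\subsubsection{Proof of Theorem~\ref{thm:edge}: upper bound}

Fix $z>z_f$. If $c=\infty$, then \eqref{eq:conc} and Lemma~\ref{lem:IB} with $h=g(z)$ give $\pm H\preceq(z+o(1))V$, as required.

Let $c<\infty$ and $f>0$. By compactness, \eqref{eq:H} holds with a positive margin on a slightly larger sublevel set of $I$. Lemmas~\ref{lem:geo}(a) and~\ref{lem:schur} show that $F_{\cT\cT}$ and its Schur complement are positive definite. Hence $zV\mp H\succ0$.

Now take the Laplacian normalization, so that $c\delta_0>1/2$. Make the following choices in order.
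\begin{enumerate}
\item Choose $\eta_1>0$ with $2(c\delta_0-\eta_1)>1+\eta_1$, such that \eqref{eq:P} holds with a positive margin whenever $c(I(x)+\delta_0)\le1+2\eta_1$.
\item Choose $\lambda$ such that $cI(x)\ge c\delta_0-\eta_1$ whenever $|x|\le\lambda$.
\item Choose $\eta_2>0$ such that \eqref{eq:H} holds with a positive margin whenever $|x|\ge\lambda$ and $cI(x)\le1+\eta_2$.
\end{enumerate}
By Lemma~\ref{lem:geo}(c), light vertices are not adjacent to one another and share no neighbors. Moreover, each neighbor $i$ of a light vertex satisfies $c(I(x_i)+\delta_0)\le1+2\eta_1$.

Let $y$ be supported on the largest component, where $V_{ii}\ge1/d$. By \eqref{eq:mean}, the terms of $y^\top(zV\mp H)y$ that involve both $\Ex A$ and $\cL$ are $o(1)\,y^\top Vy$. The other terms involving a light vertex $w$ of that component are
\[
\frac{zD_w}{d}\,y_w^2\mp\frac{2y_w}{\sqrt d}\sum_{j\sim w}y_j\ \ge\ -\frac1{zD_w}\Bigl(\sum_{j\sim w}y_j\Bigr)^2\ \ge\ -\frac1z\sum_{j\sim w}y_j^2 .
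\]
So it suffices that $F$ remain positive definite after $1/z$ is subtracted from its diagonal at the neighbors of light vertices. These neighbors lie in $\cM$. Lemma~\ref{lem:schur} and the margins in \eqref{eq:H} and \eqref{eq:P} give this conclusion. $\square$

\subsubsection{Proof of Theorem~\ref{thm:edge}: lower bound}

Put $T:=V^{-1/2}V_0^{1/2}$, so that $N=TN_0T$. Let $T'$ agree with $T$ at typical vertices and equal one elsewhere. If $c=\infty$, take $T':=T$. Then $T'$ is within $o_\varepsilon(1)$ of the identity, and $T-T'$ has rank $o(n)$. By Lemma~\ref{lem:mom}, the empirical spectral distribution of $N$ converges to $\sum_k\pi_k\mu_k$. This settles every $z<z_0$.

It remains to treat $c<\infty$ and $z_0<z<z_f$. One of \eqref{eq:H} and \eqref{eq:P} fails at a point of $(z,z_f)$. By monotonicity, its reverse inequality holds strictly at $z$ for some admissible $x$. Choose $k$ with $I_k(x)=I(x)$, and move $x$ slightly toward row $k$ of $S$. By convexity of $I_k$, we may then assume that $x\neq0$ and that the constraint on $I(x)$ is strict.

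The only exception is a failure of \eqref{eq:P} when $c\delta_0=1$. Then $x$ is row $k$ of $S$, and \eqref{eq:qve} gives $g_k(z)>z$. Take $k_0$ with $\delta_{k_0}=\delta_0$, and let $x'$ have the single nonzero entry $x'_k=S_{k_0k}$. Then $cI(x')<1$, and \eqref{eq:H} fails strictly at $x'$. So this case reduces to a failure of \eqref{eq:H}.

Choose $\lambda<|x|/2$. Lemma~\ref{lem:geo} supplies a set $X$ of at least $n^{\beta'}$ vertices with profiles close to $x$. In the case of \eqref{eq:P}, each has a neighbor of degree one, so $X\subset\cM$. In the case of \eqref{eq:H}, we again have $X\subset\cM$, because $zf(|x_i|)-\langle x_i,g\rangle=1/g_{\tau_i}+o_\varepsilon(1)>0$ at typical vertices.

Let $F$ be the restriction of $zV-H$. Extend any vector $y$ supported on $X$ to $\cT$ by $y_\cT:=-F_{\cT\cT}^{-1}F_{\cT\cM}y_\cM$. By Lemma~\ref{lem:schur},
\[
y^\top(zV-H)y\le\sum_{i\in X}\bigl(zf(|x_i|)-\langle x_i,g\rangle+\eta\bigr)y_i^2 .
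\]
In the case of \eqref{eq:H}, this form is negative definite for small $\eta$. In the case of \eqref{eq:P}, also set $y_w:=\sqrt d\,y_i/z$ at one pendant neighbor $w$ of each $i\in X$. By \eqref{eq:mean}, this adds $(-1/z+o(1))\sum_{i\in X}y_i^2$, and the form is again negative definite. For the Laplacian normalization, these vectors are supported on the largest component by Lemma~\ref{lem:geo}(d). The min-max principle gives at least $|X|$ eigenvalues of $N$ above $z$. $\square$

\subsection{Proof of Theorem~\ref{thm:detect}}

Let $\nu_n$ be the sum of the spectral measures of $M_f$ at the columns of $Y_a$. For a set $\Lambda\subset\R$, the number $\nu_n(\Lambda)$ is the overlap with $\sigma^a$ of the eigenvectors whose eigenvalues lie in $\Lambda$. We find the limit of $\nu_n$ in three steps.

\emph{Step 1: deterministic normalization.} Let $M_0$ be $M'$ with $V$ replaced by $V_0$, so that $M'=TM_0T$. By Lemma~\ref{lem:mom},
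\[
Y_a^\top N_0^jY_{a'}\to1\{a=a'\}\diag(\pi_k\omega_k(j)),\qquad Z^\top N_0^jY_a\to0 .
\]
Expanding powers of $M_0$ gives $Z^\top M_0^jY_a\to0$. Summing the resulting geometric series shows that the limits of $\tr Y_a^\top M_0^jY_a$ are the moments of a compactly supported measure $\nu$ with
\begin{equation}\label{eq:stieltjes}
\int\frac{\nu(dt)}{z-t}=\tr\Bigl[v\,\bigl(\diag(\pi_kg_k(z))^{-1}-\Gamma^a\bigr)^{-1}\Bigr]
\end{equation}
for large $|z|$. Here $g$ is extended to an odd analytic function off $[-z_0,z_0]$ by Lemma~\ref{lem:qve}(i). The identity persists by analytic continuation.

\emph{Step 2: random normalization.} Let $y$ be a column of $Z$ or $Y_a$. We claim that $M'^jy$ and $M'^jTy$ are both within $o(1)$ of $M_0^jy$. If $c=\infty$, this follows from \eqref{eq:conc} and $\|M_0\|\le C$. If $c<\infty$, the matrices $T$, $T'$, and $M_0$ have norm $O(\sqrt d)$ on both $\ell_2$ and $\ell_\infty$. Also $\|y\|_\infty\le n^{-1/2}$, and $T-T'$ is supported on at most $n^{1-\beta}$ vertices. Replacing the factors $T$ by $T'$ one at a time therefore costs $n^{-\beta/2+o(1)}$. Replacing $T'$ by the identity costs $o_\varepsilon(1)$, and $\varepsilon$ is arbitrary. This proves the claim.

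By the method of moments, the spectral measures of $M'$ at the columns of $Y_a$ have sum converging to $\nu$. By polarization, $Q^\top(\zeta-M')^{-1}Y_a\to0$ for nonreal $\zeta$. Furthermore, $\|M'Q\|=O(1)$ and $Q^\top Q\to\diag(\pi_k/v_k)$.

\emph{Step 3: the background.} For a column $y$ of $Y_a$, put $u:=(\zeta-M')^{-1}y$ and $u':=u-Q(Q^\top Q)^{-1}Q^\top u$. Then $Q^\top u'=0$, so \eqref{eq:decomp} and Step 2 give
\[
(\zeta-M_f)u'=(\zeta-M')u'=y+o(1).
\]
Hence $(\zeta-M_f)^{-1}y=u+o(1)$, and $\nu_n\to\nu$ weakly in probability.

\emph{Conclusion.} For $z\ge z_0$, the number $\sr(g(z)\Gamma^a\Pi)$ is the norm of the symmetric matrix with entries $\sqrt{\pi_kg_k(z)}\,\Gamma^a_{kl}\sqrt{\pi_lg_l(z)}$. It is therefore continuous and decreases to zero.

Suppose $\kappa_f(\Gamma^a)>1$. Let $z_1>z_f$ be the largest point at which this norm equals one. Then \eqref{eq:stieltjes} is unbounded as $z\downarrow z_1$ or as $z\uparrow-z_1$. So $\nu(\{|t|>z\})>0$ for $z_f<z<z_1$. By Theorem~\ref{thm:edge}, w.h.p.\ at most $K(s+1)$ eigenvalues exceed $z$ in modulus. Thus $\ov_a(U_{f,m})\ge\nu_n(\{|t|>z\})$ for $m\ge K(s+1)$, which proves (i).

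Suppose $\kappa_f(\Gamma^a)<1$. If $z_f<\infty$, then \eqref{eq:stieltjes} is analytic and bounded on the real set $|z|>z_f$. So $\nu$ has no mass there and no atom at $\pm z_f$. Hence $\nu(\{|t|\ge z\})\to0$ as $z\uparrow z_f$. If $z_f=\infty$, the same holds by compact support. For each $z<z_f$ and $m\le n^{o(1)}$, Theorem~\ref{thm:edge} gives $\ov_a(U_{f,m})\le\nu_n(\{|t|\ge z\})$ w.h.p. This proves (ii). $\square$

\subsection{Proof of Theorem~\ref{thm:opt}}

(i) We use a second moment argument in the manner of Banks et al.\ (2016). For this part, condition on all labels except $\sigma:=\sigma^a$. Let $\Ex_0$ denote expectation in the model with $\Gamma^a=0$, and let $L_\sigma$ be the likelihood ratio given $\sigma$. For an independent copy $\sigma'$, put $\xi_i:=\sigma_i\sigma'_i$. Then
\[
\Ex_0L_\sigma L_{\sigma'}=\prod_{i<j}(1+W_{ij}\xi_i\xi_j)\le e^{\xi^\top W\xi/2},\qquad W_{ij}=\frac{(1+o(1))(\Gamma^a_{\tau_i\tau_j})^2}{n\,\Sigma_{\tau_i\tau_j}} .
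\]
The matrix $W$ is nonnegative, has bounded rank, and has norm tending to $\kappa_\opt^2<1$. Let $W_+$ be its positive semidefinite part, and fix $q>1$ with $q\kappa_\opt^2<1$. Gaussian linearization and $\cosh t\le e^{t^2/2}$ give $\Ex e^{q\xi^\top W\xi/2}\le\det(\mathrm{Id}-qW_+)^{-1/2}=O(1)$. By H\"older's inequality,
\[
\sum_{i,j}\Ex_0\bigl(\Ex_\sigma[\sigma_i\sigma_jL_\sigma]\bigr)^2\le\Ex\Bigl[\Bigl(\sum_i\xi_i\Bigr)^2e^{\xi^\top W\xi/2}\Bigr]=O(n).
\]
If $U$ has $m$ columns, then $\|UU^\top\|_F=\sqrt m$. The Cauchy--Schwarz inequality gives
\[
\Ex\ov_a(U)=\frac1n\Ex_0\sum_{i,j:\,\tau_i=\tau_j}(UU^\top)_{ij}\,\Ex_\sigma[\sigma_i\sigma_jL_\sigma]=O(\sqrt{m/n}).
\]

(ii) Write $g:=g^f$, and define symmetric matrices by
\[
X_{kl}:=\sqrt{\pi_k\pi_l}\,g_kg_l\Sigma_{kl},\quad X'_{kl}:=\sqrt{\pi_k\pi_l}\,\Gamma_{kl}^2/\Sigma_{kl},\quad P_{kl}:=\sqrt{\pi_k\pi_lg_kg_l}\,\Gamma_{kl}.
\]
Their norms are $\sr(g^2S)\le1$, $\kappa_\opt^2$, and $\kappa_f$, and $P_{kl}^2=X_{kl}X'_{kl}$. Let $u$ be a unit vector with $|u^\top Pu|=\kappa_f$, and let $\bar u_k:=|u_k|$. Then
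\[
\kappa_f\le\sum_{k,l}\bar u_k\bar u_l\sqrt{X_{kl}X'_{kl}}\le(\bar u^\top X\bar u)^{1/2}(\bar u^\top X'\bar u)^{1/2}\le\kappa_\opt .
\]
Equality forces $\|X\|=1$, which means $z_f=z_0$ by Lemma~\ref{lem:qve}(ii). It also forces $\bar u$ to be the Perron vector of $X$, which is positive. Equality in the first two steps then says that the $u_ku_lP_{kl}$ have one sign and that $X'\propto X$. This is \eqref{eq:match}. Conversely, \eqref{eq:match} and $z_f=z_0$ give $\kappa_f=|t|=\kappa_\opt$.

(iii) By (ii), the rank condition is necessary. Given that condition, $f$ is optimal exactly when $g(z_0)=h$. By Lemma~\ref{lem:qve}(iii), this happens exactly when $v\propto1/h+Sh$. Since the $\delta_k$ are distinct, a positive continuous $f$ with these values exists.

(iv) Put $\lambda:=\sr(B\Pi)$. Here $\Sigma=B$, so by (ii) optimality requires $g^f=h:=\lambda^{-1/2}\mathbf1$. We have $1/h+Sh=\lambda^{-1/2}(\delta+\lambda\mathbf1)$. This is proportional to $\mathbf1$ or to $\delta$ only if $\delta$ is constant. For $f(x)=x+\lambda$, Lemma~\ref{lem:qve}(iii) gives $z_0=\lambda^{-1/2}$ and $g(z_0)=h$. For $z>z_0$, we then have $\langle x,g(z)\rangle\le z_0|x|<zf(|x|)$ for all $x$. So $z_f=z_0$ for every $c$. $\square$

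\subsection{Proof of Theorem~\ref{thm:truths}}

(i) The matrix $P$ above for ASE arises from that for LSE by multiplying on both sides by $\diag(g^\rA/g^\rL)^{1/2}$. This gives both bounds. If $\Gamma_{kk}=t>0$ is the only nonzero entry of $\Gamma$, then $\kappa_f=t\pi_kg_k^f$, so the bounds are attained.

(ii) Proportional vectors $v$ give the same $g(z_0)$ by Lemma~\ref{lem:qve}(iii). Suppose now that $g^f\le g^{f'}$. Both vectors satisfy $\sr(g^2S)=1$, so they are equal by the Perron--Frobenius theorem. Then \eqref{eq:qve} makes the two vectors $v$ proportional. In the nonproportional case, there are therefore blocks $k,l$ with $g^f_k>g^{f'}_k$ and $g^f_l<g^{f'}_l$. Support $\Gamma^1$ on the entry $(k,k)$ and $\Gamma^2$ on the entry $(l,l)$, with strengths between the two respective thresholds. Theorem~\ref{thm:detect} gives the claim.

(iii) For $f\in\{\rA,\rL\}$, let $p^f$ be the left Perron vector of $S\diag(g^f)^2$, normalized to sum to one. Then $(g_l^f)^2=p^f_l/\sum_kp^f_kS_{kl}$. This says that $g^f$ is the unique minimizer of the strictly convex function $h\mapsto\langle p^f,1/h+Sh\rangle$. Evaluate each of the two functions at both $g^\rA$ and $g^\rL$, which differ. By \eqref{eq:qve},
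\[
\langle p^\rL,\delta\rangle<z_\rA/z_\rL<\langle p^\rA,\delta\rangle .
\]
Since $\delta_1>\delta_2$, it follows that $p_1^\rA>p_1^\rL$. The formula for $(g_l^f)^2$ is strictly increasing in $p^f_1$ for $l=1$, and strictly decreasing for $l=2$. $\square$

\subsection{Analytic derivations for the sub-models}

\emph{Proof of Proposition~\ref{prop:core}:} For either embedding, $g_k^2S_{kk}\le1$. So $g_1=O(1)$ and $g_2=O(b^{-1/2})$, which give $(Sg)_1=O(1)$ and $(Sg)_2=O(\sqrt b)$. Also $z_0v_k\ge1/g_k+S_{kk}g_k\ge2\sqrt{S_{kk}}$.

For ASE, $z_0\ge2\sqrt{S_{11}}$, so \eqref{eq:qve} gives $g_2=O(1)$. Then $\sr(g^2S)=1$ forces $g_1^2S_{11}\to1$. Hence $\kappa_\rA\ge g_1\pi_1\to\sqrt{\pi_1/(1-\rho_\infty)}$, which is also the limit of $\kappa_\opt$.

For LSE, $v_2=b$ gives $z_0\ge C^{-1}b^{-1/2}$, so $g_1=O(\sqrt b)$ by \eqref{eq:qve}. The row sums $g_k\delta_k$ of $gB\Pi$ are then $O(\sqrt b)$. $\square$

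\emph{Proof of Proposition~\ref{prop:ER}:} Write $\langle\cdot\rangle$ for the $\pi$-average, and put $\chi:=(1-2p)/(1-p)$. Rescaling $S$ does not change $\rho^\dagger$, so we may take $S=(\mathbf1\mathbf1^\top+\chi\varepsilon E+O(\varepsilon^2))\Pi$. Consider the system formed by \eqref{eq:qve} and $\sr(g^2S)=1$. At $\varepsilon=0$ it has the solution $(g,z)=(\mathbf1,2)$, with a nonsingular Jacobian. By the implicit function theorem and Lemma~\ref{lem:qve}(iii), $(g^f,z_0)$ is analytic in $\varepsilon$.

Write $g^f=\gamma e^\varphi$, with $\gamma$ a scalar, $\langle\varphi\rangle=0$, and $\varphi=\varepsilon\varphi_1+\varepsilon^2\varphi_2+O(\varepsilon^3)$. At first order, $\gamma$ and $z_0$ do not change, and $\varphi_1^\rA=\chi u$, $\varphi_1^\rL=(\chi-2)u$. Put $\Psi_X(\varphi):=\log\sr(e^\varphi X)-\log\sr(X)$. Up to a term independent of $f$,
\[
\log\kappa_f^2=2\Psi_{B\Pi}(\varphi)-\Psi_S(2\varphi).
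\]
At $\varepsilon=0$, both functions $\Psi$ equal $\log\langle e^\varphi\rangle$. By first-order perturbation of the Perron vector, their gradients at $\varphi=0$ are $\pi(1+2\varepsilon u)+O(\varepsilon^2)$ and $\pi(1+2\chi\varepsilon u)+O(\varepsilon^2)$. The last display therefore equals
\[
\varepsilon^2\bigl(4(1-\chi)\langle u\varphi_1\rangle-\langle\varphi_1^2\rangle\bigr)+O(\varepsilon^3).
\]
The difference between ASE and LSE is $12(1-\chi)\varepsilon^2\langle u^2\rangle+O(\varepsilon^3)$. This gives the case $p>0$.

If $p=0$, then $S=B\Pi$ and $\varphi_1=\pm u$. With derivatives taken at zero,
\[
2\Psi(\varphi)-\Psi(2\varphi)=-\Psi''[\varphi,\varphi]-\Psi'''[\varphi,\varphi,\varphi]+O(\varepsilon^4).
\]
At second order, \eqref{eq:qve} gives $\varphi_2=\varphi_1^2/2+E\Pi\varphi_1$ up to a constant vector. So $\varphi_2^\rA+\varphi_2^\rL=u^2$ up to a constant vector. The term $\varepsilon^2\Psi''[\varphi_1,\varphi_1]$ is the same for both embeddings. Hence
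\[
2\log\rho^\dagger=-2\varepsilon^3\langle u(\varphi_2^\rA+\varphi_2^\rL)\rangle-2\varepsilon^3\langle u^3\rangle+O(\varepsilon^4)=-4\varepsilon^3\langle u^3\rangle+O(\varepsilon^4).\quad\square
\]

\emph{Proof of Corollary~\ref{cor:regular}:} For both embeddings, $v=\mathbf1$ and $z_0=2$. All coordinates of $g(z)$ equal the root $g\le1$ of $g+1/g=z$. By the log-sum inequality, $\min\{I(x):|x|=\alpha\}=J(\alpha)$.

For ASE, \eqref{eq:H} reads $g^{-2}>\alpha-1$ whenever $cJ(\alpha)\le1$. For LSE, \eqref{eq:H} always holds, and \eqref{eq:P} reads $g^{-2}>1/\alpha-1$ whenever $c(1+J(\alpha))\le1$. This gives the formulas, with $c_\rA=1/J(2)$ and $c_\rL=1/(1+J(1/2))$.

For $1/2<c<c_\rL$, LSE has the larger sensitivity exactly when $1/\alpha_-<\alpha_+$. This is equivalent to $J(\alpha_+)<1+J(1/\alpha_+)$. The function $J(\alpha)-J(1/\alpha)$ has derivative $(1-\alpha^{-2})\log\alpha>0$ on $(1,\infty)$. So the condition is $\alpha_+<\alpha_\times$, that is, $c>c_\times$. The other ranges of $c$ are immediate from the formulas. $\square$

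\section*{References}
\small

Ajanki, O., L. Erd\H{o}s, and T. Kr\"uger (2019). Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261.

Ali, H. T. and R. Couillet (2018). Improved spectral community detection in large heterogeneous networks. \emph{J. Mach. Learn. Res.} 18.

Alt, J., R. Ducatez, and A. Knowles (2021). Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.} 49.

Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.

Banks, J., C. Moore, J. Neeman, and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}.

Benaych-Georges, F., C. Bordenave, and A. Knowles (2020). Spectral radii of sparse random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56.

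Cape, J., M. Tang, and C. E. Priebe (2019). On spectral embedding performance and elucidating network structure in stochastic block model graphs. \emph{Network Science} 7. arXiv:1808.04855.

Dall'Amico, L., R. Couillet, and N. Tremblay (2020). Optimal Laplacian regularization for sparse spectral community detection. \emph{ICASSP}. arXiv:1912.01419.

Dong, D. and T. McKenzie (2026). Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.

Guionnet, A., J. Ko, F. Krzakala, and L. Zdeborov\'a (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Hoffman, C., M. Kahle, and E. Paquette (2021). Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.} arXiv:1201.0425.

Kawamoto, T. and Y. Kabashima (2015). Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors. \emph{Phys. Rev. E} 91.

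Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.

Mergny, P., J. Ko, and F. Krzakala (2024). Spectral phase transition and optimal PCA in block-structured spiked models. \emph{ICML}.

Nadakuditi, R. R. and M. E. J. Newman (2012). Graph spectra and the detectability of community structure in networks. \emph{Phys. Rev. Lett.} 108.

Pak, A., J. Ko, and F. Krzakala (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. \emph{NeurIPS}.

Park, J. and N. Hao (2026). Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

Priebe, C. E., Y. Park, J. T. Vogelstein, et al.\ (2019). On a two-truths phenomenon in spectral graph clustering. \emph{Proc. Natl. Acad. Sci. USA} 116.

Saade, A., F. Krzakala, and L. Zdeborov\'a (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{NeurIPS}.

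Sarkar, P. and P. J. Bickel (2015). Role of normalization in spectral clustering for stochastic blockmodels. \emph{Ann. Statist.} 43.

Tang, M. and C. E. Priebe (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.} 46.

Tikhomirov, K. and P. Youssef (2021). Outliers in spectrum of sparse Wigner matrices. \emph{Random Structures Algorithms} 58.

\end{document}
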